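# Covariate Smoothness and Coefficient Recovery in Bayesian Spanning Tree Regression on the Square Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian spatially clustered coefficient model gives each regression coefficient its own partition, cut from a random minimum spanning tree. Its original theory concerns the fitted mean with one covariate. This article studies the coefficients themselves, on a square lattice of $n$ sites, with an intercept and covariates that vary continuously in space. For almost every realization of Matérn covariates with smoothness $\nu$, we find a transition at $\nu=1$. For $\nu<1$, the worst-case posterior contraction rate in truncated mean squared error, over bounded piecewise constant coefficients with boundaries of bounded covering length, is $n^{-(1-\nu)/(2+2\nu)}$ up to logarithmic factors. This is polynomially slower than local least squares. For $\nu=1$, no polynomial rate holds uniformly. For $\nu>1$, the posterior is inconsistent at certain fixed two-cluster truths, although these lie in the support of the prior and can be estimated consistently. The results concern the ordinary posterior with unknown noise variance, and the proofs use planar percolation.

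**Keywords:** minimum spanning tree, percolation, posterior concentration, posterior inconsistency, varying coefficient models

## 1. Introduction

Spatially clustered regression is used to find regions in which the relationship between a response and its covariates is constant. In the Bayesian Spatially Clustered Coefficient (BSCC) model of Luo, Sang and Mallick (2021), every coefficient receives its own random spanning tree, and clusters are formed by deleting tree edges. The quantities that users interpret are the resulting coefficient maps. In the motivating application, a water mass is identified from the slope of salinity on temperature.

The concentration theorem of Luo et al. is stated for one covariate and controls the regression mean. With several covariates, the mean says little about the coefficients. A continuous covariate is locally almost collinear with the intercept, so a sufficiently flexible intercept can imitate a change of slope. Whether the posterior assigns each effect to the correct covariate is therefore a separate question.

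Our main contribution is to answer this question on the square lattice. For covariates with local roughness index $\nu\in(0,1)$, we prove that the posterior of the coefficients contracts at rate

$$r_n=n^{-(1-\nu)/(2+2\nu)} \tag{1}$$

in truncated mean squared error, up to logarithms, uniformly over bounded coefficients with boundaries of bounded covering length. The exponent cannot be improved, even for truths with two clusters. For the exponential covariance used in the simulations of Luo et al., the rate is $n^{-1/6}$, whereas local least squares attains $n^{-1/3}$ up to logarithms.

For differentiable covariates, the posterior can fail altogether. Suppose that the intercept and one slope both change on a fixed square, that the covariate has a nearly constant gradient there which is not parallel to a side, and that the two regression lines are close over the covariate values in the square. We prove that the posterior stays a fixed distance from the truth as $n\to\infty$. No exponent in the recommended polynomial penalty on the number of clusters removes this phenomenon.

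The law of the partition induced by a random minimum spanning tree has no convenient formula. We work instead with three geometric estimates. They show that clusters are rarely thin, that boundaries can be steered along corridors at a controlled prior cost, and that independent trees rarely produce jumps that cancel.

Section 2 reviews related work. Section 3 presents the model and the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Related Work

Li and Sang (2019) estimate clustered coefficients by a fused lasso on a fixed tree. Teixeira et al. (2019) and Luo et al. (2021) make the tree random. The closest positive result is that of Huang and Sang (2025), who prove consistency of both the partition and the coefficients. They use one common partition for all coefficients, a uniform spanning tree on a coarse mesh, and covariates that are independent across locations. Huang, Peng and Sang (2026) and Huang, Peng, Sang and Lu (2026) extend that approach to adaptive blocks and local feature selection. For varying coefficient tree ensembles, Ghosh and Deshpande (2026) use a functional restricted eigenvalue condition. These results do not cover separate minimum spanning trees with continuous covariates.

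Local collinearity and spurious coefficient patterns are well documented empirically (Wheeler and Tiefelsdorf, 2005; Murakami and Griffith, 2020). For a constant slope, covariate roughness is central to the theory of spatial confounding (Paciorek, 2010; Datta and Stein, 2025). Here there is no omitted variable, and the failure is caused by the prior.

Several tools are borrowed. We compare test errors with marginal likelihoods as in Ghosal et al. (2000), and use the comparison for lower bounds as in Castillo (2008). Controlling a minimum spanning tree by nested open and closed circuits is an idea of Aizenman et al. (1999). The choice of percolation level in Lemma 10 is the classical finite-size criterion (Kesten, 1982). The refinement count in Lemma 13 is in the spirit of Binev et al. (2004).

## 3. Model and Main Results

### 3.1 The Hierarchical Model

Let $N$ be a power of two and $n=N^2$. Give $\mathcal V=\{1,\dots,N\}^2$ its nearest neighbor edges, and place site $i$ at $s_i=\{i-(\frac12,\frac12)\}/N$. With $x_i=x(s_i)\in\mathbb R^p$, the model is

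$$y_i=\mu_i+\epsilon_i,\qquad \mu_i=x_i^{\mathrm T}\beta_i,\qquad \epsilon_i\overset{i.i.d.}{\sim}\mathrm N(0,\sigma^2).$$

We use the prior $\Pi$ of Luo et al., with the penalty recommended in their Section 3.5. Independently for $m=1,\dots,p$:

1. $\mathcal T_m$ is the minimum spanning tree for i.i.d. Uniform$(0,1)$ edge weights.
2. The number of clusters satisfies $\mathrm{pr}(k_m=k)\propto n^{-\alpha k}$ for $1\le k\le n$, with $\alpha>0$ fixed.
3. A uniformly chosen set of $k_m-1$ edges is removed from $\mathcal T_m$.

The $m$th coefficient is constant on each resulting cluster. Given $(\sigma^2,\lambda)$, the cluster values are independent $\mathrm N(0,\sigma^2/\lambda)$ variables. The parameters $\sigma^2$ and $\lambda$ have fixed independent inverse gamma and gamma priors.

Write $\Pi_n(\cdot\mid y)$ for the posterior. Stars denote true values, $\sigma^*>0$ is fixed, and $E^*$ is expectation over the noise with the covariates held fixed.

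### 3.2 Theoretical Properties

For $\ell$ a power of two, the *$\ell$-boxes* are the $(N/\ell)^2$ squares of $\ell\times\ell$ sites that tile $\mathcal V$. The following is a lattice version of the piecewise constant class of Luo et al.

**Definition 1** *Let $\partial\beta$ be the set of sites $i$ having a neighbor $j$ with $\beta_j\ne\beta_i$. The class $\mathcal B_n(M)$ consists of all $\beta$ such that $\max_i\|\beta_i\|\le M$ and, for every $\ell$, the set $\partial\beta$ meets at most $MN/\ell$ of the $\ell$-boxes.*

We use the truncated mean squared error

$$L(\beta,\beta^*)=\frac1n\sum_i\min\{\|\beta_i-\beta_i^*\|^2,1\}.$$

Lower bounds for $L$ also hold for the usual mean squared error. Our assumptions are as follows, where $A>0$ is a constant.

(C1) The dimension $p\ge2$ is fixed. The function $x=(x^{(1)},\dots,x^{(p)})$ is fixed and continuous on $[0,1]^2$, with $x^{(1)}\equiv1$ and $\|x\|\le M_0$.

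(C2) For large $n$ and every $\ell$-box $Q$ with $\ell\ge\log^2n$, the smallest eigenvalue $\lambda_Q$ of $\sum_{i\in Q}x_ix_i^{\mathrm T}$ satisfies $\lambda_Q\ge\ell^2(\ell/N)^{2\nu}/\log^An$.

(C3) For small $t$, we have $|x^{(2)}(s)-x^{(2)}(s')|\le t^\nu\log^A(1/t)$ whenever $\|s-s'\|\le t$.

Up to logarithms, (C2) requires the covariates to vary by at least $t^\nu$ over distance $t$, and (C3) requires one of them to vary by no more. We make no assumption on the number of partitions.

**Theorem 2** *(Posterior contraction of the coefficients) Assume (C1) and (C2) with $0<\nu<1$. For every $M$ there is a constant $C$ such that*

$$\sup_{\beta^*\in\mathcal B_n(M)}E^*\Pi_n\{L(\beta,\beta^*)>r_n\log^Cn\mid y\}\longrightarrow0.$$

The next two theorems concern truths of the form

$$\beta_i^*=(a,b,0,\dots,0)^{\mathrm T}\,\mathbf 1(i\in U),\qquad |a|\ge a_{\min}>0, \tag{2}$$

with $a$ and $b$ fixed. The gap between the two regression lines is $\psi=a+bx^{(2)}$. Both theorems hold with a constant $\eta>0$ that depends only on $a_{\min},M_0,p,\sigma^*$ and the hyperparameters.

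**Theorem 3** *(The exponent is exact) Assume (C1) and (C3) with $0<\nu\le1$, and suppose $|\psi(s_0)|<\eta$ for some $s_0\in(0,1)^2$. There are connected sets $U=U_n$ with connected complements, and a constant $C$, such that the truths (2) satisfy*

$$E^*\Pi_n\{L(\beta,\beta^*)\le r_n/\log^Cn\mid y\}\longrightarrow0.$$

*These truths belong to $\mathcal B_n(M)$ once $M$ exceeds both $\|(a,b)\|$ and an absolute constant.*

**Theorem 4** *(Inconsistency at a fixed truth) Assume (C1). Let $S$ be a closed dyadic square whose concentric triple lies in $(0,1)^2$. Suppose that on $S$:*

1. *$x^{(2)}$ is continuously differentiable, and each partial derivative is nonzero and varies by a factor of at most two;*
2. *$b\neq0$ and $|\psi|\le\eta$.*

*Then there is $c>0$ such that the truth (2) with $U=\{i:s_i\in S\}$ satisfies*

$$E^*\Pi_n\{L(\beta,\beta^*)\le c\mid y\}\longrightarrow0.$$

Informally, the mechanism is the following. Confining a cluster boundary to a corridor of length $P$ and width $W$ costs about $P/W$ in log prior probability. Under (2), the intercept and slope make large jumps whose effects almost cancel. Their two independent trees must therefore agree closely along the whole boundary, at a cost of order $P$. An explanation using the intercept alone has only a jump of size $\eta$ to locate, at a cost of order $\eta P$. It must also trace the covariate inside the cluster, which is inexpensive when the covariate is smooth.

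For comparison, we record what the standard intersection of confidence intervals rule of Goldenshluger and Nemirovski (1997) achieves.

**Proposition 5** *Assume (C1). There is an estimator $\hat\beta$ such that, under (C2) with $0<\nu<1$,*

$$\sup_{\beta^*\in\mathcal B_n(M)}E^*L(\hat\beta,\beta^*)=O\big(n^{-1/(2+2\nu)}\log^Cn\big).$$

*Without (C2), the supremum still tends to zero if $x^{(1)},\dots,x^{(p)}$ are linearly independent on every square.*

We now turn to random covariates.

(C4) We have $p\ge2$ and $x^{(1)}\equiv1$. The remaining covariates are an invertible affine image of $p-1$ independent centered stationary Gaussian fields, each with spectral density $\asymp(1+\|\xi\|)^{-2-2\nu}$. They are independent of the noise.

This covers cross-correlated Matérn fields with common smoothness $\nu$.

**Proposition 6** *Under (C4), almost surely, (C1) holds and the covariates are linearly independent on every square. Almost surely, (C2) holds if $\nu<1$, and (C3) holds if $\nu\le1$.*

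**Corollary 7** *(Transition at $\nu=1$) Assume (C4), and let $M$ exceed a suitable absolute constant. For almost every realization of the covariates:*

1. *If $\nu<1$, the worst-case posterior contraction rate for $L$ over $\mathcal B_n(M)$ is (1), up to logarithmic factors.*
2. *If $\nu=1$, no polynomial rate holds uniformly over $\mathcal B_n(M)$.*
3. *If $\nu>1$, there are a fixed square and a nonempty open set of pairs $(a,b)$ for which the posterior is inconsistent at (2), while $\hat\beta$ is consistent.*

*Moreover, if $\nu>1$, then for any fixed $a\ne0$ and $b\ne0$ there is a nonrandom square for which inconsistency occurs with positive probability over the covariates.*

## 4. Conclusions and Discussion

Giving each coefficient an independent partition adds flexibility, but it charges separately for boundaries that coefficients share. On the lattice, this slows worst-case recovery for rough covariates and can prevent recovery for smooth ones. In Theorem 4, an intercept and a slope change together while the mean changes little. This is plausible for temperature and salinity data, although the theorem does not show that any particular analysis is wrong.

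The results have several limits. The proofs use the square lattice and do not cover Delaunay graphs. The upper bound is for truncated loss, and the logarithmic factors are not matched. The truths in Theorem 3 depend on $n$, so a fixed truth may be learned faster than (1). Consistency at $\nu=1$ remains open, as does the rate for a single common partition.

## Appendix A. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$. Lattice distances use the supremum norm, and edges are drawn as unit segments. For a square $Q$, $tQ$ is the concentric square $t$ times as wide. Write $\theta$ for all parameters, $\Delta=\beta-\beta^*$ and $K=\sum_mk_m$. Superscripts $(m)$ denote coordinates. Let $\ell_*$ be the smallest power of two that is at least $N^{\nu/(1+\nu)}$.

### A.1 Preliminaries

The prior satisfies

$$\Pi(K\ge k)\le p\,n^{-\alpha(k/p-1)}. \tag{3}$$

**Lemma 8** *Suppose that, with prior probability at least $e^{-u}$, the trees can be cut into at most $k$ clusters in total so as to carry a field $\beta^\circ$ with $\max_i\|\beta_i^\circ\|\le M$ and $\sum_i(x_i^{\mathrm T}\beta^\circ_i-\mu^*_i)^2\le u$. Then, for any set $\mathcal A$ and test $\phi$,*

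$$E^*\Pi_n(\mathcal A\mid y)\le E^*\phi+\frac C{\log n}+e^{C(u+k\log n)}\int_{\mathcal A}\mathrm{pr}_\theta(\phi=0)\,d\Pi.$$

*Here $C$ depends only on $M,M_0,p,\sigma^*$ and the hyperparameters.*

**Proof** Restrict the prior to these trees and cuts, to cluster values within $1/n$ of those of $\beta^\circ$, to $\sigma^2/\sigma^{*2}\in[1,1+1/n]$, and to $\lambda\in[1,2]$. This set has mass at least $e^{-u-Ck\log n}$. On it, the log likelihood ratio $\log(f_\theta/f^*)$ has absolute mean and variance at most $C(u+1)$ under the truth. Jensen's and Chebyshev's inequalities give

$$\int(f_\theta/f^*)\,d\Pi\ge e^{-C(u+k\log n)}$$

with probability at least $1-C/\log n$. The result follows from $E^*\{(1-\phi)f_\theta/f^*\}=\mathrm{pr}_\theta(\phi=0)$. ■

Call an edge *$t$-open* if its weight is at most $t$, and *$t$-closed* otherwise. A dual edge inherits the weight of the edge it crosses. When $t$ is omitted, $t=1/2$. We use the following standard facts, in which $\mathcal T$ is the minimum spanning tree.

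(F1) The heaviest edge of a cycle is not in $\mathcal T$. Every $t$-open component is spanned by a subtree of $\mathcal T$. The duals of the edges outside $\mathcal T$ form the maximum spanning tree of the planar dual.

(F2) (Harris inequality.) Two events that are both increasing, or both decreasing, in independent weights are positively correlated.

(F3) (Russo–Seymour–Welsh theorem.) For a fixed aspect ratio, a positive lower bound on the probability of a $t$-open crossing of a rectangle in the short direction gives one in the long direction, uniformly in $t$ and in the scale. At $t=1/2$, for every square $Q$ larger than an absolute size, $2Q\setminus Q$ contains an open circuit surrounding $Q$ with probability at least an absolute $c>0$. The same holds for closed dual circuits.

For (F2) and (F3), see Grimmett (1999, Sections 2.2 and 11.7) and Köhler-Schindler and Tassion (2023, Theorem 1).

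**Lemma 9** *Let $\varepsilon=1/(1000p)$. There is an odd integer $R_0$ such that each square $Q$ with $R_0Q\subset\mathcal V$ has an event, called "$Q$ is tied", with these properties. It depends only on the weights in $R_0Q$ and has probability at least $1-\varepsilon$. If it holds and no edge in $R_0Q$ is removed, then $Q$ lies in one cluster.*

**Proof** Require an open circuit surrounding $Q$ and a closed dual circuit surrounding that circuit, both inside $R_0Q$. Independent trials in disjoint annuli and (F3) give the probability bound for large $R_0$.

The open component of the inner circuit is enclosed by the dual circuit. By (F1), it lies in one cluster. The tree path from a site of $Q$ to the inner circuit stays inside that circuit until it first meets it, so that site is in the same cluster. ■

### A.2 Proof of Theorem 2

We first show that clusters are rarely thin.

**Lemma 10** *There is an absolute constant $C_0$ with the following property. Let $\ell\ge\log^2n$ and $D\ge C_0\ell\log n$ be powers of two, and let $B$ be a $D$-box with $9B\subset\mathcal V$. There is an event, called "$B$ is regular", that depends only on the weights in $9B$ and has probability at least $1-n^{-2}$. If it holds and no edge in $9B$ is removed, then every cluster meeting $B$ contains an $\ell$-box inside $5B$.*

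**Proof**

*Step 1: a level adapted to $\ell$.* By continuity, choose $t$ so that an $\ell$-box $Q$ is joined to the complement of $3Q$ by a $t$-open path with probability exactly $\varepsilon_0$, a small absolute constant. Such a path crosses one of four rectangles in the short direction. By (F3), a $7\ell\times\ell$ rectangle is then crossed lengthwise with probability at least $c$.

A $t$-open path of diameter $D$ yields a self-avoiding sequence of at least $D/(2\ell)$ adjacent boxes, each joined to the complement of its triple. A fixed fraction of these events are independent, and there are at most $4^j$ sequences of length $j$ from a given box. So, for small $\varepsilon_0$, all $t$-open components meeting $5B$ have diameter less than $D$, except with probability $Cne^{-cD/\ell}$.

*Step 2: a fixed dual path.* Call a simple dual path $\gamma$ in $4B$ a *crossing* if it joins two horizontal, or two vertical, lines at distance $D$ and otherwise stays strictly between them. It divides the strip between the lines into two sides. Every edge crossed by $\gamma$ has one endpoint on each side.

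Call a side *supported* if one of these endpoints on that side is joined by a $t$-open path to a $t$-open circuit surrounding an $\ell$-box. The path and circuit must lie in $5B$ and use no edge crossed by $\gamma$. We claim that a given side is unsupported with probability at most $e^{-cD/\ell}$.

By symmetry, take a horizontal strip and its east side. Choose at least $D/(10\ell)$ rows of $\ell$-boxes, spaced eight rows apart and at distance at least $5\ell$ from the two lines. For each, consider the band made of that row and its two neighbors. Let $z$ be an eastmost site of the band incident to an edge crossed by $\gamma$. Let $Q$ be the box of the chosen row two columns east of the box containing $z$. Then $3Q$ lies east of $\gamma$ and contains no crossed edge.

Temporarily declare the crossed edges open. With probability at least $c$, all seven rows and seven columns of boxes in $7Q$ are crossed lengthwise, by (F2). These crossings form a connected set. It contains a circuit around $Q$ inside $3Q$, and a circuit around the box containing $z$. The path $\gamma$ must cross the latter circuit.

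Follow this connected set from the circuit around $Q$ until it first reaches an edge crossed by $\gamma$. The endpoint reached lies on the east side, which is therefore supported. The squares $7Q$ for different rows are disjoint, and the claim follows.

*Step 3: paths of the dual tree.* Let $\mathcal T_B^*$ be the maximum spanning tree of the dual grid in $4B$. A dual edge belongs to it exactly when no path of heavier edges in that grid joins its endpoints. Given the weights on $\gamma$, the event $\{\gamma\subset\mathcal T_B^*\}$ is thus decreasing in the other weights. Being unsupported is increasing in those weights and does not involve the weights on $\gamma$.

By (F2), the probability that some crossing in $\mathcal T_B^*$ has an unsupported side is at most

$$2e^{-cD/\ell}\sum_\gamma\mathrm{pr}(\gamma\subset\mathcal T_B^*)\le2n^2e^{-cD/\ell},$$

because a path in a tree is determined by its endpoints. Declare $B$ regular if this does not happen and the diameter bound of Step 1 holds. For large $C_0$, this has probability at least $1-n^{-2}$.

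*Step 4: clusters.* Let a cluster $\mathcal C$ meet $B$. If $B\subset\mathcal C$, we are done. Otherwise some edge in $B$ joins $\mathcal C$ to a component $\mathcal C'$ of its complement. Both $\mathcal C'$ and its complement are connected, so the edges leaving $\mathcal C'$ are dual to a cycle. All their endpoints on one side of this cycle lie in $\mathcal C$.

The cycle crosses a tree edge, which must have been removed, so it leaves $8B$. Follow it from $B$ until its diameter reaches $D$, and take a minimal subpath of that diameter. This is a crossing $\gamma$, and it crosses no tree edge. By (F1) and the criterion in Step 3, $\gamma\subset\mathcal T_B^*$.

The side of $\gamma$ belonging to $\mathcal C$ is supported. The supporting $t$-open component lies in $7B$, so it is contained in $\mathcal C$ by (F1). As in Lemma 9, the box surrounded by its circuit is also contained in $\mathcal C$. ■

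**Proof** [of Theorem 2]

*Step 1: the test.* Let $\phi=1$ if, for some box $Q$, the projection of $(y-\mu^*)_Q$ onto the column space of the design on $Q$ has squared norm greater than $C_1\log n$. There are fewer than $2n$ boxes, so $E^*\phi\to0$ for large $C_1$.

Put $\delta_\ell^2=C_1N^{2\nu}\ell^{-2-2\nu}\log^{A+1}n$. For $\ell\ge\ell_*$, call an $\ell$-box *revealing* if $\Delta$ is constant on it with norm greater than $\delta_\ell$. On such a box, $\mu-\mu^*$ lies in the column space and has squared norm greater than $C_1\log n$, by (C2). The test rejects whenever the noise has nonnegative inner product with this vector. Hence, whatever the value of $\sigma$, having $j$ disjoint revealing boxes implies $\mathrm{pr}_\theta(\phi=0)\le2^{-j}$.

*Step 2: large errors produce revealing boxes.* Let $k_n=\lceil N\log^2n\rceil$. Fix $m$ and $\ell\in[\ell_*,N]$, and let $D$ be the smallest value allowed in Lemma 10. Let $\mathcal A_{\ell,m}$ be the event that $\{i:|\Delta_i^{(m)}|>\delta_\ell\}$ meets more than $C_2k_n$ of the $D$-boxes. Take this event to be empty if $D>N$.

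Split the $D$-boxes into 81 classes, within each of which the squares $9B$ are disjoint. A class contains $k_n$ irregular boxes for $\mathcal T_m$ with probability at most $(n\cdot n^{-2})^{k_n}$. With (3), this shows that outside prior probability $Ce^{-k_n}$ we have $K\le k_n$ and at most $81k_n$ irregular boxes.

Condition on $\mathcal T_m$, its cuts and its cluster values. From the boxes counted by $\mathcal A_{\ell,m}$, discard the irregular ones. Also discard those for which $9B$ leaves $\mathcal V$, meets $\partial\beta^*$, or contains a removed edge of $\mathcal T_m$. This discards $O(k_n)$ boxes.

Apply Lemma 10 in the largest remaining class. We obtain at least $C_3k_n$ boxes $Q$ of side $\ell$, with disjoint squares $R_0Q$, on which $\beta^*$ and $\beta^{(m)}$ are constant and $|\Delta^{(m)}|>\delta_\ell$. Here $C_3$ can be made arbitrarily large by increasing $C_2$.

The other trees are independent of this selection. By Lemma 9 and Hoeffding's inequality, at least half of the selected boxes are tied in all the other trees, except with probability $e^{-k_n}$. At most $K$ of them have a removed edge in $R_0Q$. The rest are revealing. Therefore

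$$\int_{\mathcal A_{\ell,m}}\mathrm{pr}_\theta(\phi=0)\,d\Pi\le Ce^{-k_n}.$$

*Step 3: combining parts.* Any trees carry $\beta^*$ after $O(N)$ cuts, since $|\partial\beta^*|\le MN$. Apply Lemma 8 with $u=0$ and $k=O(N)$ to the union of the $O(\log n)$ events $\mathcal A_{\ell,m}$. Its expected posterior probability tends to zero uniformly.

Outside this union, at most $CN\ell^2\log^4n$ sites have $\|\Delta_i\|>\sqrt p\,\delta_\ell$, for every $\ell\in[\ell_*,N]$. Summing over powers of two,

$$nL\le CN\log^4n\Big(\ell_*^2+\sum_{\ell\ge\ell_*}\ell^2\delta_\ell^2\Big)+pn\delta_N^2\le N\ell_*^2\log^Cn. \tag{4}$$

The last step uses $N^{2\nu}\le\ell_*^{2+2\nu}$. Since $\ell_*^2/N\asymp r_n$, the theorem follows. ■

### A.3 Proofs of Theorems 3 and 4

In both proofs, $U$ is a union of $h$-boxes inside an $H$-box $\Omega$, and we put $P=H^2/h$.

*Setting I (Theorem 3).* Let $H$ be the largest power of two with $H^2\le N\ell_*^2/\log^{2A+2}n$, and let $h=H^2/N$. Then $P=N$, $H/N\to0$ and $\ell_*\le h\le H/2$. Let $\Omega$ contain a site nearest to $s_0$, so that $|\psi|\le\eta$ on $\Omega$ for large $n$. Let $U$ be the comb formed by every second vertical strip of width $h$ in $\Omega$, together with the bottom strip of height $h$.

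Both $U$ and its complement are connected. The set $\partial\beta^*$ meets $O\{H^2/(h\ell)\}$ boxes of side $\ell\le h$, and $O(1+H^2/\ell^2)$ boxes of side $\ell\ge h$. Both counts are $O(N/\ell)$, which gives the asserted membership in $\mathcal B_n(M)$.

*Setting II (Theorem 4).* Here $U$ is the $h$-box corresponding to $S$, and $\Omega$ is its dyadic parent. Thus $H=2h$ and $P=4h\asymp N$.

In both settings $h\to\infty$, the distance from $\Omega$ to the lattice boundary is of order $N$, and

$$\#\{z:\ z,\ z+(h,0)\in\Omega,\text{ exactly one of them in }U\}\ge H^2/4. \tag{5}$$

#### A.3.1 Fitting the mean with the intercept alone

A *wall* is the graph of a 2-Lipschitz function $f$ over an interval $[t_0,t_1]$ of either axis. Given a width $W$ and a slope $\kappa\in(0,1]$, put

$$\omega(t)=\min\{W,\ \kappa(t-t_0),\ \kappa(t_1-t)\}.$$

The *lens* of the wall is $\{(t,v):|v-f(t)|<\omega(t)\}$. Its *sides* are the graphs of $f\pm\omega$, which meet at two *tips*. A path *traverses* the lens if it contains an arc in the closed lens joining the two sides.

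**Lemma 11** *There are absolute constants $W_0,C$ with the following property. For a lens inside the lattice with $W\ge W_0$, there is an event, determined by the edges in the lens and of probability at least*

$$\exp\{-C(t_1-t_0)/W-C\kappa^{-1}\log n\},$$

*on which some set of at most $C/\kappa$ sites meets every path of $\mathcal T$ that traverses the lens.*

**Proof** Let $I=\{t:\omega(t)\ge W_0\}$. Select the $O(1/\kappa)$ sites within distance two of the part of the closed lens that does not lie over $I$.

For $j\in\{-1,0,1\}$, let $\Gamma_j$ be the graph of $f+j\omega/2$ over $I$. Cover $\Gamma_j$ by squares centered on it, with half-width $\omega(t)/100$ at abscissa $t$. The number needed is at most

$$C\Big(1+\int_I\frac{dt}{\omega(t)}\Big)\le C\frac{t_1-t_0}W+\frac C\kappa\log n.$$

On the doubles of these squares, $\{v-f(t)\}/\omega(t)$ is within $0.1$ of $j/2$. For large $W_0$, the three families therefore use disjoint edges, all inside the lens.

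Require a circuit around each square within its double. It must be open for $j=\pm1$, and closed and dual for $j=0$. The probability bound follows from (F2), (F3) and independence between the families.

For $j=\pm1$, discard each circuit enclosed by another of the same family. The closed interiors of the remaining circuits all meet the connected set $\Gamma_j$ and cover it. Two of these circuits intersect whenever their closed interiors do. Hence their union $O_j$ is connected.

A traversing tree path that avoids the selected sites meets $\Gamma_1,\Gamma_0,\Gamma_{-1}$ in this order or its reverse. It therefore contains a subpath from $O_1$ to $O_{-1}$ passing through $\Gamma_0$. This subpath crosses a closed dual circuit, so it uses a closed edge.

Two vertex-disjoint such subpaths could be joined through $O_1$ and $O_{-1}$ into a closed walk. Its heaviest edge would be a tree edge used exactly once, contradicting (F1). Thus these paths intersect pairwise. Pairwise intersecting subtrees of a tree have a common vertex, which we add to the selected set. ■

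**Lemma 12** *Let $\eta\le1/W_0$. In either setting, the hypothesis of Lemma 8 holds with $M=1$ and $u+k\log n\le C\eta P+o(P)$, where $C$ is absolute.*

**Proof** Identify $U$ with the union of the unit squares centered at its sites, and rescale $\psi$ to lattice units.

*Step 1: from walls to clusters.* Suppose the boundary of $U$ is split into *outer* walls of width $1/\eta$, and $U$ is subdivided by *inner* walls whose lenses lie in $U$. Suppose the closed lenses meet only at tips. Call the components of the complement of the walls *faces*. Each side of a lens, without its tips, lies in one face.

The events of Lemma 11 for $\mathcal T_1$ are independent. On their intersection, remove every tree edge incident to a selected site. A resulting cluster with more than one site contains no tip and traverses no lens.

All points of such a cluster outside the lenses lie in one face. Indeed, each excursion of a path into a lens returns to the same side and can be replaced by an arc of that side. The cluster is therefore contained in one face together with the lenses bordering it. This also holds for a cluster lying entirely within a lens.

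Give the cluster intercept zero if that face is outside $U$, and otherwise a value taken by $\psi$ on the face. Give each singleton $\{i\}$ the intercept $\mu_i^*$. Set all other coefficients to zero.

The outer walls have total length at most $4P$. Provided there are $o(P/\log n)$ walls, the outer lenses contain at most $CP/\eta+o(P)$ sites, each with error at most $2\eta$. The outer walls thus contribute at most $C\eta P+o(P)$ to both the squared error and the negative log probability. For fixed $\kappa$, we also have $k\log n=o(P)$.

At all other sites, the error is zero outside $U$. Inside $U$, it is at most twice the largest oscillation of $\psi$ on a face.

*Step 2: Setting I.* Use the sides of the $\ell_*$-boxes of $U$ as walls, with $\kappa=1/2$ and inner width $\ell_*$. There are $O(H^2/\ell_*^2)=o(P/\log n)$ walls, and the inner ones cost $o(P)$ in log probability. By (C3), the remaining squared error is at most

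$$Cb^2H^2(\ell_*/N)^{2\nu}\log^{2A}n\le Cb^2(H^2/\ell_*^2)\log^{2A}n=o(P).$$

*Step 3: Setting II.* Exchanging axes if necessary, assume $\sup_U|\partial_1\psi|\le\sup_U|\partial_2\psi|$. Put $G=\inf_U|\partial_2\psi|$ and $\ell=G^{-1/2}$. Then $Gh\le2\eta$ and $\ell\asymp\sqrt N$.

As inner walls, take the level curves of $\psi$ in $U$ at levels spaced $1/\ell$ apart, avoiding the corners. There are at most $4h/\ell+1$ of them. Each is a monotone graph joining two boundary points, with absolute slope in $[\kappa_0,2]$ for a fixed $\kappa_0>0$. Distinct curves have vertical separation at least $\ell/2$. Give them width $\ell/10$, so their lenses are disjoint. Split the boundary of $U$ at the corners and at the endpoints of these curves.

For $\kappa\le\kappa_0/2$, a point of an inner lens at distance $d$ from the nearer tip lies in $U$, at distance at least $c(\kappa_0)d$ from its boundary. A point of an outer lens has distance from the boundary at most $C\kappa$ times its distance from any splitting point. Hence, for a small fixed $\kappa$, the closed lenses meet only at tips.

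There are $O(\sqrt N)$ walls. The inner ones cost at most $Ch^2/\ell^2+o(P)$ in log probability, and the remaining squared error is at most $4h^2/\ell^2$. Finally, $h^2/\ell^2=Gh^2\le2\eta h\le\eta P$. ■

#### A.3.2 Excluding a neighborhood of the truth

We need a test with prior-averaged error $e^{-cP}$, with no logarithmic loss in the exponent. For this purpose we find order $P$ local contrasts whose positions can be described with order $P$ bits in total.

A *pair* $e$ consists of two disjoint boxes in $\Omega$, joined by an edge, whose sides differ by a factor of at most two. Let $Q_e$ be the smaller box, choosing one in a tie. Let $\ell_e$ be its side and $z_e$ one of its sites. Both boxes lie in $5Q_e$. The *halo* of $e$ is $5R_0Q_e$. The *contrast* $d_e(g)$ of a function $g$ is $\ell_e$ times the absolute difference of its means on the two boxes.

Given a power of two $\ell_0\le h$, put $m_0=H^2/\ell_0^2$. A family of pairs is *admissible* if its halos are disjoint and its boxes $Q_e$ are nodes of a quadtree rooted at $\Omega$ with at most $4m_0$ nodes. There are at most $2^{4m_0+1}$ such quadtrees, and each node has a bounded number of possible partners. Hence there are at most $e^{Cm_0}$ admissible families, with $C$ absolute.

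**Lemma 13** *There are a power of two $R$ and a constant $c_1>0$, depending only on $R_0$, with the following property. Fix $\tau>0$, and suppose that $\ell_0$ and $m_0$ are sufficiently large and*

$$m_0\le\frac{P}{60(20\tau R^2/a_{\min}+4R)}. \tag{6}$$

*Suppose $|g-a\mathbf 1_U|\le|a|/4$ throughout at least 99% of the $(\ell_0/R)$-boxes in $\Omega$. Then there is an admissible family of at least $c_1m_0$ pairs, all with $d_e(g)>\tau$.*

**Proof** We build a family $\mathcal F$ together with a $\frac1{10}$-Lipschitz scale function $r:\Omega\to[1,1.5\ell_0]$, maintaining $r(z_e)\le\ell_e$ for all $e\in\mathcal F$. Initially $\mathcal F$ is empty and $r\equiv1.5\ell_0$.

*Step 1: the partition associated with $r$.* Let $\mathcal W$ consist of the maximal boxes $Q\subset\Omega$ whose side $\ell(Q)$ is at most $\min_Qr$. Maximality and the Lipschitz property give $\ell(Q)\le r\le2.2\ell(Q)$ on $Q$. The sides of adjacent boxes of $\mathcal W$ thus differ by a factor of at most two. Define

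$$\Phi=\sum_{i\in\Omega}\{r(i)^{-2}-(1.5\ell_0)^{-2}\}.$$

Then $|\mathcal W|\le5\Phi+2.3m_0$. An $\ell_0$-box that is subdivided in $\mathcal W$ has $r\le1.1\ell_0$ throughout, so it contributes more than $1/3$ to $\Phi$. Consequently, while $\Phi\le m_0/300$, we have $|\mathcal W|\le3m_0$, and at most 1% of the $\ell_0$-boxes are subdivided.

Put $J=5(30R_0)^2$, and let $R\ge100J$ be a power of two. Call $Q\in\mathcal W$ *large* if $\ell(Q)\ge R$, and divide each large box into $R^2$ equal *cells*. Call a cell *steep* if it forms a pair of contrast greater than $\tau$ with an adjacent cell, possibly in another large box.

*Step 2: enlarging the family.* Suppose a large box $Q$ has more than $J$ steep cells. We can then choose five of the corresponding pairs with disjoint halos inside $3Q$.

If the halo of an existing $e\in\mathcal F$ meets $3Q$, then

$$\ell_e\ge r(z_e)\ge\ell(Q)-\{\ell(Q)+3R_0\ell_e\}/10.$$

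This halo therefore has side at least $3\ell(Q)$ and contains a corner of $3Q$. So at most four existing pairs have halos meeting $3Q$. Replace them by the five new pairs. For each new pair, replace $r$ by $\min\{r,\ \ell_e+\|\cdot-z_e\|_\infty/10\}$.

Before this update, $r(z_e)\le6R\ell_e$. With $t_i=\|i-z_e\|_\infty/10$, the update increases $\Phi$ by at most

$$\sum_{i\in\mathbb Z^2}\big\{(\ell_e+t_i)^{-2}-(6R\ell_e+t_i)^{-2}\big\}\le12R\ell_e\sum_{i\in\mathbb Z^2}(\ell_e+t_i)^{-3}\le CR.$$

Each round thus increases $|\mathcal F|$ by at least one and $\Phi$ by at most $5CR$. For small $c_1$, the bound $\Phi\le m_0/300$ persists for $\lceil c_1m_0\rceil$ rounds.

The resulting family is admissible. Indeed, $r(z_e)\le\ell_e$ makes $Q_e$ a node of the quadtree with leaves $\mathcal W$, which has at most $4m_0$ nodes.

*Step 3: the construction cannot stop early.* Suppose $\Phi\le m_0/300$ and every large box has at most $J$ steep cells. Within a large box, call a row or column of cells *free* if it has no steep cell. Let $v(Q)$ be the mean of $g$ on a cell where a free row meets a free column. The mean on every cell of a free line is then within $2\tau R^2/\ell(Q)$ of $v(Q)$.

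Let $Q,Q'$ be adjacent large boxes with $\ell(Q)\le\ell(Q')$. Since $3J<R$, some free line of $Q$ continues into a free line of $Q'$. Hence

$$|v(Q)-v(Q')|\le5\tau R^2/\ell(Q).$$

Set $v=0$ on the other boxes, regard $v$ as a function on sites, and clip it to the interval between $0$ and $a$. Let $\mathrm{TV}(v)$ be the sum of $|v_i-v_j|$ over edges in $\Omega$. Charging each edge between two boxes to the smaller box and using (6) gives

$$\mathrm{TV}(v)\le3m_0(20\tau R^2+4R|a|)\le|a|P/20. \tag{7}$$

On the other hand, at least 97% of the sites lie in an undivided $\ell_0$-box, in a free row, and in a cell on which $|g-a\mathbf 1_U|\le|a|/4$. At these sites, $|v-a\mathbf 1_U|\le|a|/3$ for large $\ell_0$.

By (5), at least $H^2/6$ sites $z$ therefore satisfy $|v(z)-v(z+(h,0))|\ge|a|/3$. Each edge lies on at most $h$ of the corresponding horizontal segments. Thus $\mathrm{TV}(v)\ge|a|P/18$, contradicting (7). ■

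**Lemma 14** *In either setting, there are $c_2,c_3>0$, depending only on $a_{\min},M_0,p,\sigma^*$, and a test $\phi$ with $E^*\phi\to0$, such that for large $n$*

$$\int_{\{nL\le c_2H^2\}}\mathrm{pr}_\theta(\phi=0)\,d\Pi\le e^{-c_3P}.$$

**Proof**

*Step 1: the test.* Let $\phi=1$ if some admissible family of at least $c_1m_0/8$ pairs has $d_e(y-\mu^*)>\tau$ for all its members. Under the truth, the contrasts in a family are absolute values of independent centered normal variables with variances at most $2\sigma^{*2}$. For a sufficiently large fixed $\tau$,

$$E^*\phi\le e^{Cm_0}\big\{2e^{-\tau^2/(4\sigma^{*2})}\big\}^{c_1m_0/8}\le e^{-m_0}.$$

Having fixed $\tau$, let $\ell_0$ be the smallest power of two satisfying (6). Then $m_0\asymp P$ and $\ell_0\asymp\sqrt h$. Both tend to infinity, $\ell_0\le h$, and the halos produced by Lemma 13 lie in $\mathcal V$.

*Step 2: the slopes.* Put $g=\mu^*-\sum_{m\ge2}x^{(m)}\beta^{(m)}$. Then

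$$\mu-\mu^*=\beta^{(1)}-g,\qquad g-a\mathbf 1_U=-\sum_{m\ge2}x^{(m)}\Delta^{(m)}.$$

Split the $(\ell_0/R)$-boxes $Q\subset\Omega$ into $R_0^2$ classes with disjoint squares $R_0Q$. Apply Lemma 9 and Hoeffding's inequality in each class. Outside prior probability $Ce^{-cm_0}$, at most 0.2% of these boxes fail to be tied in some tree $\mathcal T_m$ with $m\ge2$. By (3), outside a further probability $e^{-m_0}$ we have $K\le c_2m_0$.

Each removed edge lies in $R_0Q$ for at most $R_0^2$ boxes. For small $c_2$, all slopes are therefore constant on at least 99.5% of the boxes. If $|g-a\mathbf 1_U|>|a|/4$ somewhere in such a box, then $\|\Delta\|>a_{\min}/(4M_0)$ throughout it. When $nL\le c_2H^2$ and $c_2$ is small, this affects at most 0.5% of the boxes. So $g$ satisfies the hypothesis of Lemma 13.

*Step 3: the intercept.* For each $g$ satisfying that hypothesis, choose a family $\mathcal F(g)$ from Lemma 13 by a fixed rule. Under the prior, $g$ is independent of $\mathcal T_1$. Since the halos are disjoint, at least three quarters of the squares $5Q_e$, $e\in\mathcal F(g)$, are tied in $\mathcal T_1$, except with probability $e^{-cm_0}$.

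Take $c_2\le c_1/4$, and discard the pairs whose halos contain a removed edge. At least $c_1m_0/2$ pairs remain on which $\beta^{(1)}$ takes a single value. For each of them,

$$d_e(\mu-\mu^*)=d_e(g)>\tau.$$

Under $\mathrm{pr}_\theta$, their observed contrasts exceed $\tau$ independently, each with probability at least $1/2$, whatever the value of $\sigma$. Hoeffding's inequality gives $\mathrm{pr}_\theta(\phi=0)\le e^{-cm_0}$. Adding the exceptional prior probabilities proves the lemma. ■

**Proof** [of Theorems 3 and 4] Lemmas 8, 12 and 14 give

$$E^*\Pi_n(nL\le c_2H^2\mid y)\le o(1)+\exp\{C\eta P+o(P)-c_3P\}.$$

The constants $C$ and $c_3$ depend only on $a_{\min},M_0,p,\sigma^*$ and the hyperparameters. Choose $\eta\le\min\{1/W_0,\ c_3/(2C)\}$. The right side then tends to zero. In Setting I, $H^2/n\asymp r_n/\log^{2A+2}n$. In Setting II, $H^2/n$ is a positive constant. ■

### A.4 Proof of Proposition 5

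For each box $Q$, take the cube in $\mathbb R^p$ centered at its least squares estimate, with half-width $\lambda_Q^{-1/2}\log n$. Use all of $\mathbb R^p$ if $\lambda_Q=0$. At site $i$, intersect the cubes of the boxes containing $i$, in increasing order of size, for as long as the intersection is nonempty. Let $\hat\beta_i$ be the point of the last nonempty intersection closest to the origin.

With probability at least $1-1/n$, every box on which $\beta^*$ is constant has that value in its cube. On this event,

$$\|\hat\beta_i-\beta_i^*\|_\infty\le2\lambda_Q^{-1/2}\log n$$

for every such box $Q$ containing $i$. At most $MN\ell$ sites lie in $\ell$-boxes on which $\beta^*$ is not constant.

Under (C2), summing over scales as in (4), with $MN\ell$ in place of $CN\ell^2\log^4n$, gives $nL\le N\ell_*\log^Cn$. This is the stated rate. Under linear independence, take $\ell=tN$ for a fixed dyadic $t$. Then $\lambda_Q\asymp n$, so $E^*L\le Mt+o(1)$. Let $t\to0$. ■

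### A.5 Proof of Proposition 6

Increments over distance $t$ have variance $O(t^{2\nu})$ for $\nu<1$, and $O\{t^2\log(1/t)\}$ for $\nu=1$. The standard Gaussian modulus of continuity gives (C1) and (C3). For $\nu>1$, the paths are continuously differentiable (Adler and Taylor, 2007, Sections 1.3 and 1.4). The design at any $p$ fixed distinct points is almost surely nonsingular. Applying this in each dyadic square gives linear independence.

For (C2), we use the following consequence of the spectral lower bound (Wendland, 2005, Theorem 12.3). At points separated by at least $t\le1$, the covariance matrix of each underlying field has smallest eigenvalue at least $ct^{2\nu}$.

Let $k\in[\log n,2\log n)$ be a power of two. Split an $\ell$-box into $(\ell/k)^2$ subgrids, each with $k^2$ points at spacing $t=\ell/(kN)$. Let $v=(v_1,v')$ be a unit vector with $\|v'\|\ge1/\log n$. On a subgrid, the Gaussian vector $(v^{\mathrm T}x_i)$ has covariance at least $ct^{2\nu}(\log n)^{-2}I$. Bounding its density gives, for small $c'$,

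$$\mathrm{pr}\Big(\max_i|v^{\mathrm T}x_i|\le c't^\nu/\log n\Big)\le e^{-k^2}.$$

Take a union bound over the polynomially many subgrids and an $n^{-2}$-net of these vectors $v$. By the Borel–Cantelli lemma, almost surely for large $n$,

$$\sum_{i\in Q}(v^{\mathrm T}x_i)^2\ge c(\ell/k)^2t^{2\nu}/\log^2n$$

for all such $v$ and $Q$. If instead $\|v'\|<1/\log n$, then $|v^{\mathrm T}x_i|\ge1/2$ for large $n$, since $x$ is bounded. This proves (C2). ■

### A.6 Proof of Corollary 7

Fix $s_0\in(0,1)^2$. Almost surely $x^{(2)}(s_0)\ne0$, so there is a unit vector $(a,b)$ with $a\neq0$, $b\ne0$ and $\psi(s_0)=0$. Take $a_{\min}=|a|/2$. Parts 1 and 2 follow from Proposition 6 and Theorems 2 and 3.

If $\nu>1$, both partial derivatives of $x^{(2)}$ at $s_0$ are almost surely nonzero. A sufficiently small dyadic square containing $s_0$ then satisfies the conditions of Theorem 4 with $|\psi|<\eta$. These conditions persist for nearby $(a,b)$. Together with Proposition 5, this proves part 3.

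Finally, fix $a\ne0$ and $b\ne0$. Decompose $x$ into its Gaussian regression on $x^{(2)}(s_0)$ and an independent, almost surely bounded residual. For large $M_0$ and every $\eta>0$, the event

$$\{\sup\|x\|\le M_0,\ |\psi(s_0)|<\eta\}$$

then has positive probability. On this event, with $\eta$ as in Theorem 4, some dyadic square almost surely satisfies that theorem's conditions. There are countably many dyadic squares, so one of them does so with positive probability. ■
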